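\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\pos}[1]{\left(#1\right)_+}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\eps}{\varepsilon}

\title{\textbf{One-Step Proofs of the Memory Bounds for Adam}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim showed that a second-moment memory of length \(M_2=(1-\beta_2)^{-1}\) can
slow Adam under finite-variance noise.  A two-point oracle limits the expected
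positive update to order \(M_2^{-1/2}\) once a transient has passed, and this
leads to a stationarity lower bound on a smooth convex problem.  We give
simpler proofs of both theorems, with the original hypotheses and constants.
The update bound is the solution of one linear recursion.  The lower bound
follows directly, without the update bound, from an algebraic identity that
makes the expected positive updates telescope.  Each proof conditions on a
single oracle draw, and neither needs a separate analysis of initialization.
\end{abstract}

\section{Introduction}

The denominator of Adam \cite{kingma2015adam} is the square root of a running
average \(v_t\) of squared gradients, so one large gradient shortens many later
steps.  Kim \cite{kim2026memory} measured this effect for outliers that arrive
at the rate \(1-\beta_2\) at which \(v_t\) forgets them.  Theorem~1 of that
paper bounds the expected positive normalized update at each time.  Theorem~2
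gives a convex instance on which the average expected gradient magnitude is at
least \(\frac12M_2^{-1/2}\).

The original argument splits the sample space according to the age of the
latest outlier, and it evaluates the outlier-free history separately.  To reach
the lower bound, it then sums the resulting transient by an integral test and
couples Adam to a constant-gradient process up to an exit time.  We replace
these steps by one-step estimates.  The obstacle to such an estimate is that
\(v_t^{-1/2}\) is infinite at \(t=0\), and in both proofs we remove it by a
shift.

Our first proof adds a deterministic term to \(v_t\), chosen so that each
non-outlier step becomes multiplication by \(\beta_2\).  The expected inverse
square root then obeys a linear recursion.  The two terms of Kim's update bound
come from its fixed point and its initial value.

Our second proof, which is the larger simplification, adds a constant to
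\(\sqrt{v_t}\).  The normalized reciprocal is a potential with values in
\((0,1]\).  Along the actual Adam trajectory, the expected positive update is
at most \(4M_2\) times the expected decrease of this potential, plus
\(12M_2^{-1/2}\).  Summing and applying Markov's inequality proves the lower
bound.  A similar telescoping argument gives Kim's comparison with signSGD,
with a smaller constant and for every \(M_2\ge3\).

\paragraph{Related work.}
The oracle, the instance, and the statements of
Theorems~\ref{thm:update} and~\ref{thm:lower} are from \cite{kim2026memory},
which contains the only earlier proofs of them that we know.  The corridor
mechanism is due to Yu et al.\ \cite{yu2026open}, who condition on an outlier
in a recent window.  We follow them in using \(0\le f'\le\mu\) along the actual
trajectory and in applying Markov's inequality to the positive displacement.
Dereich and Jentzen \cite{dereich2026rmsprop} bound inverse moments of \(v_t\)
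for general noise after a random startup time, with a different argument before
that time.  Lower bounds for Adam on other instances appear in
\cite{reddi2018convergence,kim2026epsilon,jin2026heavy}.

Summing a drift inequality is the classical Foster--Lyapunov method
\cite{meyn2009markov,glynn2008bounding}, and comparing an adaptive denominator
with a predictable proxy is standard in convergence proofs
\cite{ward2020adagrad,defossez2022simple}.  Our contribution is the shift
\eqref{eq:shift} and the potential \eqref{eq:potential}, together with the
identity \eqref{eq:identity}.  The proofs invoke no result from these works.

\section{A recursion for the positive update}

\subsection{Algorithm and oracle}

We work in one dimension.  Fix \(0\le\beta_1<1\) and \(1/2\le\beta_2<1\), and
put \(\rho=1-\beta_2\) and \(M_2=1/\rho\).  From \(m_0=v_0=0\), Adam computes
\begin{equation}
\begin{aligned}
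 m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,
 &\qquad v_t&=\beta_2v_{t-1}+\rho g_t^2,\\
 u_t&=\frac{m_t}{\sqrt{v_t}+\eps_t},
 & x_{t+1}&=x_t-\eta_tu_t.
\end{aligned}
\label{eq:adam}
\end{equation}
Let \(\F_t\) be the history through step \(t\).  The steps \(\eta_t\ge0\) and
offsets \(\eps_t\ge0\) are predictable, that is, \(\F_{t-1}\)-measurable.

For \(\sigma>0\), put \(\Gamma=\sigma\sqrt{\beta_2/\rho}\).  The noise
\(\xi_t\) is independent of \(\F_{t-1}\), with law
\begin{equation}
 \Prb(\xi_t=-\Gamma)=\rho,
 \qquad
 \Prb(\xi_t=\rho\Gamma/\beta_2)=\beta_2.
 \label{eq:noise}
\end{equation}
It has mean zero and variance \(\sigma^2\).  We call the negative draw an
\emph{outlier} and the positive draw \emph{ordinary}.

\subsection{Fixed-point calculation}

Suppose that \(g_t=\mu+\xi_t\) with \(0<2\mu\le\Gamma\).  An outlier at time
\(k\) forces
\begin{equation}
 v_k\ge\rho(\Gamma/2)^2=\sigma^2\beta_2/4.
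 \label{eq:reset}
\end{equation}
An ordinary draw has probability \(\beta_2\) and enlarges \(v^{-1/2}\) by a
factor of at most \(\beta_2^{-1/2}\).  This points to the affine map
\begin{equation}
 z\longmapsto
 \sqrt{\beta_2}\,z+\frac{2\rho}{\sigma\sqrt{\beta_2}}
 =\sqrt{\beta_2}\,z+\bigl(1-\sqrt{\beta_2}\bigr)\frac{A_{\beta_2}}\sigma,
 \qquad
 A_{\beta_2}=\frac{2(1+\sqrt{\beta_2})}{\sqrt{\beta_2}},
 \label{eq:affine}
\end{equation}
whose fixed point \(A_{\beta_2}/\sigma\) supplies the constant in the theorem.

\begin{theorem}[Update bound; Theorem~1 of \cite{kim2026memory}]
\label{thm:update}
Let \(0<2\mu\le\Gamma\), and run \eqref{eq:adam} with \(g_t=\mu+\xi_t\) and
arbitrary predictable offsets \(\eps_t\ge0\).  Then, for all \(t\ge1\),
\begin{equation}
 \E\pos{u_t}
 \le(1-\beta_1^t)
 \left[
 A_{\beta_2}\left(\frac\mu\sigma+\sqrt{\frac\rho{\beta_2}}\right)
 (1-\beta_2^{t/2})
 +\frac{\beta_2^t}{\sqrt{1-\beta_2^t}}
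 \right].
 \label{eq:update}
\end{equation}
\end{theorem}

When \(\mu/\sigma\le M_2^{-1/2}\), the first term in the bracket is
\(O(M_2^{-1/2})\).

\subsection{Proof of Theorem~\ref{thm:update}}

\begin{proof}
Let \(g_+=\mu+\sigma\sqrt{\rho/\beta_2}\) be the ordinary gradient.  Fix \(t\)
and define the positive variables
\begin{equation}
 w_k=v_k+g_+^2(\beta_2^{k-t}-1),
 \qquad 0\le k\le t.
 \label{eq:shift}
\end{equation}
An ordinary draw at time \(k\) gives \(v_k-g_+^2=\beta_2(v_{k-1}-g_+^2)\), and
hence \(w_k=\beta_2w_{k-1}\).  An outlier gives
\(w_k\ge v_k\ge\sigma^2\beta_2/4\) by \eqref{eq:reset}.  Therefore
\[
 \E w_k^{-1/2}
 \le\sqrt{\beta_2}\,\E w_{k-1}^{-1/2}+\frac{2\rho}{\sigma\sqrt{\beta_2}}.
\]
The right side is the map \eqref{eq:affine}.  Iterating it from
\(w_0=g_+^2(\beta_2^{-t}-1)\) to \(w_t=v_t\) yields
\begin{equation}
 \E v_t^{-1/2}
 \le(1-\beta_2^{t/2})\frac{A_{\beta_2}}\sigma+\frac{\beta_2^{t/2}}{\sqrt{w_0}}
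 =(1-\beta_2^{t/2})\frac{A_{\beta_2}}\sigma
 +\frac{\beta_2^t}{g_+\sqrt{1-\beta_2^t}}.
 \label{eq:inverse}
\end{equation}
No gradient exceeds \(g_+\), so \(\pos{u_t}\le(1-\beta_1^t)g_+v_t^{-1/2}\).
Multiplying \eqref{eq:inverse} by \((1-\beta_1^t)g_+\) gives
\eqref{eq:update}.
\end{proof}

The estimate \eqref{eq:reset} and the bound on the numerator are the same as in
\cite{kim2026memory}.  The recursion takes the place of both the sum over
outlier ages and the outlier-free case.

\section{From a bounded potential to optimization}

The proof in this section does not use Theorem~\ref{thm:update}.

\subsection{The instance}

For \(M_2\ge3\), take
\begin{equation}
 \beta_1=0,\quad
 \beta_2=1-M_2^{-1},\quad
 \sigma=1,\quad
 \mu=M_2^{-1/2},\quad
 x_1=W=M_2^{1/2}-\tfrac12M_2^{-1/2}.
 \label{eq:parameters}
\end{equation}
The objective and its stochastic gradients are
\begin{equation}
 f(x)=\int_{-\infty}^x\min\{\mu,\pos{z+\mu}\}\,dz,
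 \qquad
 g_t=f'(x_t)+\xi_t.
 \label{eq:instance}
\end{equation}
This is the function \(f_{\mu,1}\) of \cite{kim2026memory}.  Its derivative is
nondecreasing and \(1\)-Lipschitz, vanishes for \(x\le-\mu\), and equals
\(\mu\) for \(x\ge0\).  Thus \(f\) is convex with smoothness \(L=1\), and its
initial gap is \(\Delta=f(W)-\min f=\mu W+\mu^2/2=1\).

\begin{theorem}[Stationarity lower bound; Theorem~2 of \cite{kim2026memory}]
\label{thm:lower}
Let \(0<\kappa\le1/64\) and \(M_2\ge3\), and let \(T\ge M_2^{3/2}\) be an
integer.  Run Adam on the instance
\eqref{eq:parameters}--\eqref{eq:instance}, for which \(\Delta=L=\sigma=1\),
with arbitrary predictable \(\eps_t\ge0\) and \(0\le\eta_t\le\kappa M_2/T\).
Then
\begin{equation}
 \Prb\Bigl(\min_{1\le t\le T}x_t\ge0\Bigr)\ge\frac12,
 \qquad
 \frac1T\sum_{t=1}^T\E\abs{f'(x_t)}\ge\frac12M_2^{-1/2}.
 \label{eq:lower}
\end{equation}
\end{theorem}

\subsection{Choice of potential}

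The following calculation serves only as motivation.  For \(\sigma=1\) the
ordinary noise value is \(1/\Gamma\).  Ignore the signal and start from
\(\Gamma\sqrt v=r\).  The expected sum of the updates before the next outlier
is then
\[
 \sum_{k\ge1}\frac{\beta_2^k}{\sqrt{\beta_2^kr^2+1-\beta_2^k}}
 \approx M_2\int_0^1\frac{dz}{\sqrt{zr^2+1-z}}
 =\frac{2M_2}{1+r}.
\]
We therefore define
\begin{equation}
 \boxed{\Phi_t=\frac1{1+\Gamma\sqrt{v_t}}\in(0,1].}
 \label{eq:potential}
\end{equation}

\subsection{Drift bound}

\begin{lemma}[Drift bound]
\label{lem:drift}
On the instance \eqref{eq:parameters}--\eqref{eq:instance}, for all \(t\ge1\),
\begin{equation}
 \E\pos{u_t}\le4M_2\,(\E\Phi_{t-1}-\E\Phi_t)+12M_2^{-1/2}.
 \label{eq:drift}
\end{equation}
\end{lemma}

\begin{proof}
Put \(r=\Gamma\sqrt{v_{t-1}}\) and \(q=\sqrt{\beta_2r^2+\rho}\).  Both are
\(\F_{t-1}\)-measurable, and
\begin{equation}
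 \frac1{1+r}-\frac{\beta_2}{1+q}=\frac\rho{r+q}.
 \label{eq:identity}
\end{equation}
Indeed, after clearing denominators, this reads
\[
 (r+q)(\rho+q-\beta_2r)
 =\rho(r+q+rq)+q^2-\beta_2r^2
 =\rho(1+r)(1+q).
\]
Since \(\Gamma^2=M_2-1\), we have \(0\le\Gamma f'\le1\) everywhere.  Wherever
\(x_t\) lies, the two possible draws therefore give
\[
\begin{array}{llll}
 \text{ordinary:}
 &1\le\Gamma g_t\le2,
 &\Gamma\sqrt{v_t}\ge q,
 &\pos{u_t}\le2/q;\\[1.5mm]
 \text{outlier:}
 &\Gamma g_t\le2-M_2\le-M_2/3,\quad
 &\Gamma\sqrt{v_t}\ge1/(3\sqrt\rho),\quad
 &\pos{u_t}=0.
\end{array}
\]
Average the two cases with weights \(\beta_2\) and \(\rho\).  Using
\eqref{eq:identity} in the first line below and \(\beta_2(r+q)\le2q\) in the
second, we get
\begin{align*}
 \Phi_{t-1}-\E[\Phi_t\mid\F_{t-1}]
 &\ge\frac1{1+r}-\frac{\beta_2}{1+q}-3\rho^{3/2}
 =\frac\rho{r+q}-3\rho^{3/2},\\
 \E[\pos{u_t}\mid\F_{t-1}]
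 &\le\frac{2\beta_2}q\le\frac4{r+q}.
\end{align*}
Multiply the first line by \(4/\rho\), compare with the second, and take
expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let \(D=\sum_{t=1}^T\eta_t\pos{u_t}\), so that \(x_t\ge W-D\) for all
\(t\le T\).  The bound \eqref{eq:drift} telescopes, and
\(\Phi_0-\Phi_T\le1\).  Since \(M_2^{3/2}\le T\) and \(\kappa\le1/64\),
\[
 \E D
 \le\frac{\kappa M_2}T\left(4M_2+12TM_2^{-1/2}\right)
 \le16\kappa M_2^{1/2}
 \le\frac14M_2^{1/2}
 \le\frac W2.
\]
By Markov's inequality, \(D\le W\) with probability at least \(1/2\).  On that
event, \(x_t\ge0\) and \(f'(x_t)=M_2^{-1/2}\) for all \(t\le T\).  Both parts
of \eqref{eq:lower} follow.
\end{proof}

\begin{remark}
Lemma~\ref{lem:drift} uses the objective only through \(0\le f'\le\mu\).  It
therefore holds for every differentiable, nondecreasing, \(\mu\)-Lipschitz
function, with any starting point and any stepsizes.
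\end{remark}

\section{Comparison with signSGD}

To attribute the slowdown to memory, Kim compares Adam with signSGD
\cite{bernstein2018signsgd} on the same instance:
\begin{equation}
 y_1=W,\qquad
 y_{t+1}=y_t-\eta\sgn\bigl(f'(y_t)+\xi_t\bigr),\qquad
 \eta=\kappa M_2/T.
 \label{eq:sign}
\end{equation}
Proposition~1 of \cite{kim2026memory} obtains average stationarity at most
\(5/(\kappa M_2)\) from Hoeffding's inequality, once \(M_2\) exceeds a
threshold depending on \(\kappa\).  A linear potential removes both the
concentration step and the threshold.

\begin{proposition}[Bound for signSGD]
\label{prop:sign}
For all \(\kappa,M_2,T\) allowed in Theorem~\ref{thm:lower},
\[
 \frac1T\sum_{t=1}^T\E\abs{f'(y_t)}\le\frac2{\kappa M_2}.
\]
\end{proposition}

\begin{proof}
The iterate moves left by \(\eta\) on an ordinary draw and right by \(\eta\) on
an outlier.  Let \(\Psi_t=\pos{y_t+\mu+\eta}/\eta\).  A right move raises
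\(\Psi_t\) by at most one.  A left move never raises it, and lowers it by one
when \(y_t>-\mu\).  Hence
\[
 \E\Psi_{t+1}\le\E\Psi_t+\rho-\beta_2\Prb(y_t>-\mu).
\]
Sum over \(t\le T\) and use \(\abs{f'(y)}\le\mu\mathbf 1_{\{y>-\mu\}}\) to get
\[
 \frac1T\sum_{t=1}^T\E\abs{f'(y_t)}
 \le\frac{\mu(\Psi_1+\rho T)}{\beta_2T}
 =\frac1{\beta_2}
 \left(\frac{\mu(W+\mu)}{\kappa M_2}+\frac\mu T+\frac\mu{M_2}\right)
 \le\frac32\cdot\frac{7/6+2\kappa}{\kappa M_2}
 \le\frac2{\kappa M_2}.
\]
Here we used \(\beta_2\ge2/3\), \(\mu(W+\mu)=1+1/(2M_2)\le7/6\), \(\mu\le1\),
and \(T\ge M_2\).
\end{proof}

\section{Rates in terms of the horizon}

Letting the memory grow with \(T\) recovers the separation in
\cite{kim2026memory}, now for an explicit range of horizons.

\begin{corollary}[Polynomial memory]
Let \(0<s\le1/3\) and \(0<\kappa\le1/64\), and suppose that
\(M_2=T^{2s}\ge3\).  With the common step \(\eta=\kappa M_2/T\),
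\[
 \frac1T\sum_{t=1}^T\E\abs{f'(x_t)}\ge\frac12T^{-s},
 \qquad
 \frac1T\sum_{t=1}^T\E\abs{f'(y_t)}\le\frac2\kappa T^{-2s}.
\]
\end{corollary}

\begin{proof}
Since \(3s\le1\), we have \(M_2^{3/2}\le T\), so Theorem~\ref{thm:lower} and
Proposition~\ref{prop:sign} apply.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bernstein2018signsgd}
J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, and A.~Anandkumar.
signSGD: Compressed optimisation for non-convex problems.
In \emph{ICML}, 2018.

\bibitem{defossez2022simple}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}, 2022.

\bibitem{dereich2026rmsprop}
S.~Dereich and A.~Jentzen.
Convergence rates for the RMSprop optimizer with full control of the
hyperparameters.
arXiv:2608.30382, 2026.

\bibitem{glynn2008bounding}
P.~W.~Glynn and A.~Zeevi.
Bounding stationary expectations of Markov processes.
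In \emph{Markov Processes and Related Topics: A Festschrift for Thomas
G.~Kurtz}, IMS Collections~4, pages 195--214, 2008.

\bibitem{jin2026heavy}
R.~Jin, H.~Zhou, X.~Bai, and Z.~Wang.
The heavy tail behavior of Adam: Sharp rates and a phase transition at
\(p=6/5\).
arXiv:2612.33258, 2026.

\bibitem{kim2026memory}
J.~Kim.
Second-moment memory in coordinatewise Adam.
arXiv:2608.15824, 2026.

\bibitem{kim2026epsilon}
J.~Kim and C.~Fan.
Coordinatewise epsilon for Adam under heavy-tailed noise.
arXiv:2611.09596, 2026.

\bibitem{kingma2015adam}
D.~P.~Kingma and J.~Ba.
Adam: A method for stochastic optimization.
In \emph{ICLR}, 2015.

\bibitem{meyn2009markov}
S.~P.~Meyn and R.~L.~Tweedie.
\emph{Markov Chains and Stochastic Stability}.
Cambridge University Press, second edition, 2009.

\bibitem{reddi2018convergence}
S.~J.~Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond.
In \emph{ICLR}, 2018.

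\bibitem{ward2020adagrad}
R.~Ward, X.~Wu, and L.~Bottou.
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{yu2026open}
D.~Yu, H.~Tao, Y.~Wan, L.~Luo, and L.~Zhang.
Open problem: Is AdamW effective under heavy-tailed noise?
arXiv:2606.23676, 2026.

\end{thebibliography}

\end{document}
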